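# Sharp Convergence Rates for Memoryless Non-Lipschitz Feedback Through Unmeasured Actuators, with Application to a Four Wheeled Mecanum Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time controllers are usually designed as if the commanded torque were applied instantly. We study what remains of their speed when the command passes through an actuator whose state is not measured. For locally Lipschitz plant and actuator dynamics, no locally square integrable memoryless law gives finite-time stability, even if it is discontinuous or time-varying. Consider next a smooth plant with $n$ states and $d$ inputs, behind an observable linear actuator with $m$ states and relative degree $r$. Let $-\sigma<0$ be the open-loop divergence at the origin. No memoryless law of size $O(\|x\|^\alpha)$, $0\le\alpha\le1$, stabilizes the plant state $x$ at an exponential rate above
$$\gamma_\alpha=\frac{\sigma}{n+\frac{1+\alpha}{2}rd+\alpha(m-rd)}.$$
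For plants with a constant controllable linearization, every smaller rate is achieved locally in two cases: for first-order actuators, by a time-invariant fractional-power law, and for all-pole actuators of any order with $d\ge3$, by a time-varying law. These results also cover trajectory tracking of a Four Wheeled Mecanum Robot (FWMR). With identical first-order motors, bounded memoryless feedback improves the decay rate of the combined pose and velocity error by at most 20% over linear feedback.

**Keywords:** Nonlinear control; Finite-time stability; Actuator dynamics; Mobile robots

## 1. Introduction

An FWMR can accelerate along its three planar degrees of freedom independently, which makes it a natural test bed for fast tracking controllers. Finite-time stability theory [1] supplies such controllers by feeding back a power $\alpha<1$ of the error. Anil, Pandey and Gajbhiye [2] design a backstepping law of this kind for an FWMR. They compare it with the asymptotic law $\alpha=1$ in a realistic simulator and study how the settling time depends on $\alpha$. Their analysis takes the torque as the input, whereas their simulation passes it through motor dynamics. This raises the question of how much faster than linear feedback such a law can be once the motor is part of the model.

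Actuator dynamics have mostly been studied for particular controllers. A relay loop of relative degree two converges only asymptotically, and one of higher relative degree is unstable [3, 4]. Frequency-domain methods show that several continuous sliding mode laws oscillate behind an actuator [5]. For homogeneous sliding modes, upper bounds on the residual error are proved in [6]. Lower bounds on arrival times under a gain constraint are given in [7]. These permit finite-time arrival for every $\alpha<1$, and that work leaves open the corresponding limits for a specified plant.

For linear time-varying gains, Liouville's formula bounds the decay rate by the mean of the open-loop decay rates whenever the feedback cannot change the trace. This fact is classical in vibrational control [8] and in work on Brockett's stabilization problem [9, 10]. It gives the value $\gamma_1$ above, which non-Lipschitz laws can exceed. We know of no earlier determination of the optimal rate over such laws. Our contributions are the following.

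1. We prove that an unmeasured, locally Lipschitz actuator rules out finite-time stability of a locally Lipschitz plant under every locally square integrable memoryless law. The same holds for dynamic controllers that are locally Lipschitz in their own state, such as the super-twisting algorithm (Theorem 1).
2. For smooth plants and linear actuators, we prove that $\gamma_\alpha$ bounds the rate of every memoryless law of size $O(\|x\|^\alpha)$ (Theorem 2).
3. Under a controllability assumption, we prove that this bound is sharp for first-order actuators, including redundant ones, using time-invariant laws (Theorem 3). Using time-varying laws, we prove sharpness for all-pole actuators of any order when $d\ge3$ (Theorem 4).
4. We obtain the optimal local tracking rates of the FWMR in closed form. The redundant fourth motor enters the formula exactly when the motor time constants are not all equal.

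Section 2 contains two preliminary lemmas, and Section 3 gives the model. The main results are proved in Section 4 and applied to the robot in Section 5. Section 6 concludes.

## 2. Mathematical preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $\operatorname{vol}$ is Lebesgue measure. The vector $\lceil s\rfloor^\alpha$ has entries $|s_i|^\alpha\operatorname{sign}s_i$. The letter $c$ denotes constants that may change from line to line.

A *solution* of $\dot y=X(t,y)$ is a locally absolutely continuous function that satisfies the equation almost everywhere. Uniqueness is not assumed.

The first lemma extends Liouville's formula to rough vector fields. Its proof uses the compactness method of the DiPerna–Lions–Ambrosio theory [11, 12].

Let $\mathcal I=[0,T_*)$ with $0<T_*\le\infty$, and let $U\subset\mathbb R^N$ be an open ball. Give the path space $C(\mathcal I,\bar U)$ the topology of locally uniform convergence. Let $\mathcal U_T$ be the open set of paths with $y([0,T])\subset U$.

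**Lemma 1.** *Let $X$ be Borel and locally square integrable on $\mathcal I\times\mathbb R^N$. Suppose that $\operatorname{div}_yX\ge-\varsigma(y)$ in the sense of distributions, with $\varsigma$ continuous. Then there is a finite Borel measure $\mathbf P$ on $C(\mathcal I,\bar U)$ with the following properties.*

*(a) The point $y(0)$ is distributed according to Lebesgue measure on $U$.*

*(b) $\mathbf P$-almost every path is a solution until it first reaches $\partial U$.*

*(c) For all $T\in\mathcal I$, $\Lambda\in\mathbb R$ and Borel sets $\mathcal B$,*
$$\mathbf P\Big\{y\in\mathcal U_T:\ \int_0^T\varsigma(y(t))\,dt<\Lambda,\ \ y(T)\in\mathcal B\Big\}\le e^{\Lambda}\operatorname{vol}\mathcal B.\tag{1}$$

*Proof.* Let $X_j$ be mollifications of $X$ in $y$. Then $\operatorname{div}X_j\ge-\varsigma-\epsilon_j$ on $\bar U$, where $\epsilon_j\to0$. Send each point of $U$ to the solution of $\dot y=X_j$ issued from it, stopped when it reaches $\partial U$. Let $\mathbf P_j$ be the image of Lebesgue measure under this map.

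By Liouville's formula and a change of variables, $\mathbf P_j$ satisfies (1) with $e^{\Lambda+\epsilon_jT}$ in place of $e^\Lambda$. Since $\varsigma$ is bounded on $U$, every Borel function $g\ge0$ satisfies
$$\int\!\!\int_0^T\mathbf 1_{\mathcal U_t}(y)\,g(t,y(t))\,dt\,d\mathbf P_j\le c_T\int_0^T\!\!\int_Ug.\tag{2}$$
Taking $g=\|X_j\|^2$ bounds $\int\!\int_0^T\|\dot y\|^2dt\,d\mathbf P_j$ uniformly in $j$. By Chebyshev's inequality and the Arzelà–Ascoli theorem, the sequence $(\mathbf P_j)$ is tight. Let $\mathbf P$ be a weak limit along a subsequence. Property (a) passes to the limit.

If $\mathcal B$ is open, so is the set of paths in (1), and (1) follows from the portmanteau theorem. Outer regularity extends it to Borel sets. Hence (2) also holds for $\mathbf P$.

To prove (b), put
$$\Delta_Y(y)=\mathbf 1_{\mathcal U_T}(y)\,\Big\|y(T)-y(0)-\int_0^TY(t,y(t))\,dt\Big\|.$$
For a bounded continuous field $Y$, this function is lower semicontinuous. By (2), $\int\Delta_Y\,d\mathbf P_j\le c_T\|X_j-Y\|_1$, where $\|\cdot\|_1$ is the norm of $L^1([0,T]\times U)$. Therefore $\int\Delta_Y\,d\mathbf P\le c_T\|X-Y\|_1$.

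Applying (2) to $\mathbf P$ now gives $\int\Delta_X\,d\mathbf P\le2c_T\|X-Y\|_1$, which can be made arbitrarily small. Letting $T$ range over the rationals proves (b). ∎

**Remark 1.** Suppose that $\mathbf P$-almost every path has some property. Then almost every point of $U$ is the initial state of a path with that property. Indeed, these paths contain a countable union of compact sets of full measure, and (a) applies to its image under $y\mapsto y(0)$.

Also, $X(t,y)$ belongs to its Filippov regularization for almost all $(t,y)$. By (2), almost all paths in (b) are therefore Filippov solutions too. Theorems 1 and 2 thus hold for either notion of solution.

The second lemma spreads a given damping evenly over all directions. The idea of doing so by fast mixing comes from [8, 13]. The lemma is used only in Theorem 4.

**Lemma 2.** *Let $d\ge3$, $q\ge2$, $\Xi\in\mathbb R^{qd\times qd}$ and $\epsilon>0$. There is a bounded, piecewise continuous, periodic matrix $K(t)$ for which the fundamental matrix $\Phi$ of*
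$$s^{(q)}=K(t)s,\qquad s\in\mathbb R^d,$$
*has the same period, and the mean of $\Phi^{-1}\Xi\Phi$ is within $\epsilon$ of $\frac{\operatorname{tr}\Xi}{qd}I$.*

*Proof.* We first show that every matrix of determinant one is a transition matrix over $[0,1]$. Let $S$ be the $q\times q$ upper shift matrix, and set $Y_i=e^{-tS}(s_i,\dots,s_i^{(q-1)})^T$. Then
$$\dot Y_i=\sum_jK_{ij}(t)\Pi(t)Y_j,\qquad\Pi(t)=e^{-tS}\mathbf e_q\mathbf e_1^Te^{tS}.$$
Suppose that on some interval only one entry $K_{ij}$, with $i\ne j$, is nonzero. The transition over that interval is the block matrix $\mathsf E_{ij}(X)$ that adds $XY_j$ to $Y_i$, where $X=\int K_{ij}\Pi\,dt$. Since $\Pi$ is polynomial, $X$ can be any element of $\mathcal V=\operatorname{span}\{\Pi(t):t\in\mathbb R\}$, whatever the interval. By subdividing $[0,1]$, we realize the whole group generated by these matrices.

For distinct $i,l,j$, the commutator of $\mathsf E_{il}(X)$ and $\mathsf E_{lj}(X')$ is $\mathsf E_{ij}(XX')$. This is where $d\ge3$ is used. The products
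$$\Pi(t)\Pi(t')=\frac{(t-t')^{q-1}}{(q-1)!}\,e^{-tS}\mathbf e_q\mathbf e_1^Te^{t'S},\qquad t\in(0,1),\ t'\in(2,3),$$
span $\mathbb R^{q\times q}$. So the group contains every elementary matrix linking two different blocks. Their commutators give the elementary matrices within a block, so the group is $SL(qd,\mathbb R)$. As $\det e^S=1$, the claim follows.

Choose $K_0$ on $[0,1]$ with transition matrix $I$, and let $\Xi_0$ be the corresponding mean of $\Phi^{-1}\Xi\Phi$. Then $\operatorname{tr}\Xi_0=\operatorname{tr}\Xi$. The average of $g^{-1}\Xi_0g$ over the signed permutation matrices $g$ of determinant one is $\frac{\operatorname{tr}\Xi}{qd}I$.

Construct one period as follows. For each such $g$ in turn, steer $\Phi$ to $g$ in unit time and then apply $K_0$ a total of $\ell$ times. Finally steer $\Phi$ back to $I$. As $\ell\to\infty$, the mean over the period tends to the average above. ∎

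## 3. Mathematical model of FWMR with actuators

Let $\eta\in\mathbb R^3$ be the pose, with the heading $\theta$ as its third entry. Let $\nu\in\mathbb R^3$ be the body velocity and $\tau\in\mathbb R^4$ the wheel torques. The wheel equations of [2] give
$$\dot\eta=e^{\theta\Omega}\nu,\qquad\dot\nu=F\nu+JM^{-1}\tau,\qquad\Omega=\begin{bmatrix}0&-1&0\\1&0&0\\0&0&0\end{bmatrix}.\tag{3}$$
Here $M$ is the positive definite inertia matrix, and $J\in\mathbb R^{3\times4}$ maps wheel speeds to $\nu$. The kernel of $J$ is spanned by $(1,1,-1,-1)^T$, which is an eigenvector of $M$.

The friction term is $F=-JM^{-1}DJ^\dagger$, where $D\ge0$ is diagonal. (In [2], $F$ carries an additional rotation factor. We use the constant matrix that follows from the wheel equations.) The projector $J^\dagger J$ commutes with $M$, so $\beta:=-\operatorname{tr}F\ge0$.

The basic motor model, with commands $\tau_i^c$ and time constants $\mu_i>0$, is
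$$\mu_i\dot\tau_i=-\tau_i+\tau_i^c,\qquad i=1,\dots,4.\tag{4}$$

Let the reference $\eta_d$ be smooth with bounded derivatives. Choose $\nu_d$ and $\tau_d$ so that (3) holds along it, and measure all commands from the corresponding feedforward. In the coordinates $x_1=e^{-\theta_d\Omega}(\eta-\eta_d)$ and $x_2=\nu-\nu_d$,
$$\dot x_1=-\dot\theta_d\Omega x_1+e^{\tilde\theta\Omega}(\nu_d+x_2)-\nu_d,\qquad\dot x_2=Fx_2+v,\tag{5}$$
where $\tilde\theta$ is the third entry of $x_1$ and $v=JM^{-1}(\tau-\tau_d)$.

We work with the more general system
$$\dot x=A(t)x+Bv+\varphi(t,x,v),\qquad v=Ha,\qquad\dot a=-Ra+Gu.\tag{6}$$
The plant state $x\in\mathbb R^n$ is measured, the actuator state $a\in\mathbb R^m$ is not, and $v\in\mathbb R^d$. We write $y=(x,a)$.

**Assumption 1.**

- $A$ is bounded and continuous with constant trace, $B$ has rank $d$, and $\sigma:=\operatorname{tr}R-\operatorname{tr}A>0$.
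- $\varphi$ is continuous, is $\mathcal C^1$ in $(x,v)$, and vanishes at $(x,v)=0$. On bounded sets, $\|\partial\varphi/\partial(x,v)\|\le c(\|x\|+\|v\|)$ uniformly in $t$.
- $(H,R)$ is observable, $HR^jG=0$ for $0\le j<r-1$, and $HR^{r-1}G$ has rank $d$.

The last condition makes the $rd$ rows of $H,HR,\dots,HR^{r-1}$ independent. We call the actuator *first-order* if $G$ is invertible, in which case $r=1$. We call it *all-pole* if $m=rd$.

The next assumption is needed only for the constructions. Choose coordinates $x=(x_1,x_2)$ in which $Bv=(0,v)$, and partition $A$ accordingly.

**Assumption 2.** Only the block $A_{11}$ depends on $t$, and it has bounded continuous derivatives up to order $r$. For each $\lambda>0$ there is a constant matrix $C_1$ such that $Z(t)=A_{11}(t)-A_{12}C_1$ has trace $-(n-d)\lambda$. Moreover, for every $\lambda'<\lambda$, its transition matrix satisfies $\|\Phi_Z(t',t)\|\le c_{\lambda'}e^{-\lambda'(t'-t)}$ for $t'\ge t$.

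By pole placement, Assumption 2 holds whenever $A$ is constant and $(A,B)$ is controllable. It also holds for (5). There $A_{12}=I$, and $A_{11}x_1=-\dot\theta_d\Omega x_1+\tilde\theta\Omega\nu_d$. This matrix has trace zero, and its transition matrix grows at most linearly. So $C_1=\lambda I$ works.

A Borel law $u=k(t,x)$ has *order* $\alpha\in[0,1]$ if $\|k(t,x)\|\le c_k\|x\|^\alpha$ on each bounded set of $x$, uniformly in $t$. Order zero simply means bounded, and it includes relays and all saturated laws.

A law *achieves the rate* $\gamma>0$ if, for initial time zero, the origin of (6) is asymptotically stable and every solution starting near it satisfies $x(t)=O(e^{-\gamma t})$.

**Problem statement.** Decide whether a law that does not measure $a$ can give finite-time stability. If it cannot, find the supremum of the rates achieved by laws of order $\alpha$.

## 4. Theoretical developments

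Put
$$N_\alpha=n+\frac{1+\alpha}{2}\,rd+\alpha(m-rd),\qquad\gamma_\alpha=\frac{\sigma}{N_\alpha}.\tag{7}$$
The feedback depends on $x$ and acts on $a$, so it cannot change the rate $\sigma$ at which volume contracts. We will show that the states from which $\|x\|$ stays below $\epsilon$ occupy a volume $O(\epsilon^{N_\alpha})$. Comparing the two gives the bound $\gamma_\alpha$.

### 4.1 Loss of finite-time stability

The first theorem needs very little structure. Consider a plant, an actuator and a controller with optional state $\xi$:
$$\dot x=f(t,x,a),\qquad\dot a=g(t,x,a)+k(t,x,\xi),\qquad\dot\xi=\psi(t,x,\xi),\qquad t\in\mathcal I.\tag{8}$$

**Theorem 1.** *Let $f,g,k,\psi$ be Borel and locally square integrable. Suppose that $f$ is Lipschitz in $x$, $g$ in $a$, and $\psi$ in $\xi$, uniformly for $t\in\mathcal I$ and for states in bounded sets. Let $U$ be any ball of the state space. From almost every point of $U$ there is a solution that either reaches $\partial U$, or exists on $\mathcal I$ and has the following properties.*

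*(a) $x(t)\ne0$ for almost every $t$.*

*(b) If $T_*<\infty$, then $x(t)$ does not tend to zero as $t\to T_*$.*

*(c) If $T_*=\infty$, then $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|>-\infty$.*

*In particular, the origin of (8) is not finite-time stable.*

*Proof.* The term $k$ does not depend on $a$, so it contributes nothing to the divergence. The divergence is therefore bounded on bounded sets, uniformly in $t$. Lemma 1 gives a constant $c_0\ge0$ such that
$$\mathbf P\{y\in\mathcal U_T:\|x(T)\|<\epsilon\}\le c\,e^{c_0T}\epsilon^n.\tag{9}$$
Restrict attention to paths that stay in $U$. Letting $\epsilon\to0$ in (9) and using Fubini's theorem gives (a) for almost all of them.

If $T_*<\infty$, apply Fatou's lemma along a sequence $T_j\uparrow T_*$. The paths with $x(t)\to0$ have measure at most $ce^{c_0T_*}\epsilon^n$ for every $\epsilon$, which gives (b).

If $T_*=\infty$, take integers $T$ and $\epsilon^n=e^{-(c_0+1)T}$. The Borel–Cantelli lemma gives (c). Remark 1 transfers these conclusions to initial states.

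If the origin were finite-time stable, all solutions from some neighbourhood of it would stay in a fixed ball and eventually vanish. This contradicts (a). ∎

Part (b) covers prescribed-time laws $k$ whose gains blow up at $T_*$, as in [14].

### 4.2 Upper bound on the convergence rate

**Lemma 3.** *Under Assumption 1 there is $\delta_0>0$ with the following property. Suppose that a solution of (6) satisfies $\|y\|\le\delta_0$, $\|x\|\le\epsilon\le1$ and $\|u\|\le c_k\epsilon^\alpha$ on $[T,T+1]$. Then*
$$a(T)=O(\epsilon^\alpha),\qquad HR^{j-1}a(T)=O\big(\epsilon^{1-j(1-\alpha)/(r+1)}\big),\quad1\le j\le r.\tag{10}$$
*Consequently, $y(T)$ lies in a set $\mathcal B_\epsilon$ of volume $O(\epsilon^{N_\alpha})$. The sets and the constants depend only on the system, $\alpha$ and $c_k$.*

*Proof.* Shift time so that $T=0$. We have $\|\varphi\|\le c(\epsilon+\delta_0\|v\|)$, and $B$ has a left inverse. Integrating the plant equation therefore gives, for $0<h\le1$,
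$$\max_{t\le h}\Big\|\int_0^tv\Big\|\le c\epsilon+c\,\delta_0h\max_{t\le h}\|v(t)\|,\tag{11}$$
with $c$ independent of $c_k$ and of $\delta_0\le1$.

First take $h=1$ and substitute $v(t)=He^{-Rt}a(0)+O(\epsilon^\alpha)$. By observability,
$$a\mapsto\max_{t\le1}\Big\|\int_0^tHe^{-Rt'}a\,dt'\Big\|$$
is a norm. For small $\delta_0$, the last term of (11) can thus be absorbed into the left side. This gives $a(0)=O(\epsilon^\alpha)$, and hence $a=O(\epsilon^\alpha)$ on $[0,1]$.

Next, $v^{(j)}=H(-R)^ja$ for $j<r$, and $v^{(r)}=O(\epsilon^\alpha)$. So $v=\pi+O(h^r\epsilon^\alpha)$ on $[0,h]$, where $\pi$ is the Taylor polynomial of degree $r-1$. Put
$$Q=\max_{1\le j\le r}h^j\|v^{(j-1)}(0)\|.$$
Rescaling to $[0,1]$ and using the equivalence of norms on polynomials,
$$\max_{t\le h}\Big\|\int_0^t\pi\Big\|\ge Q/c,\qquad h\max_{t\le h}\|\pi(t)\|\le cQ.$$
For small $\delta_0$, (11) now gives $Q=O(\epsilon+h^{r+1}\epsilon^\alpha)$. The choice $h^{r+1}=\epsilon^{1-\alpha}$ proves (10).

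Finally, complete the $rd$ independent functionals in (10) to coordinates on $\mathbb R^m$. Then $y(0)$ lies in a box whose side lengths have exponents adding up to
$$n+d\sum_{j=1}^r\Big(1-\frac{j(1-\alpha)}{r+1}\Big)+\alpha(m-rd)=N_\alpha.\qquad∎$$

Let $\mathcal T_\epsilon=\sup\{t:\|x(t)\|\ge\epsilon\}$ be the settling time to accuracy $\epsilon$.

**Theorem 2.** *Let Assumption 1 hold, let the law have order $\alpha\in[0,1]$, and let $U$ be a ball about the origin. From almost every point of $U$ there is a solution of (6) that reaches $\partial U$, or fails to converge to the origin, or satisfies*
$$\liminf_{\epsilon\to0}\frac{\mathcal T_\epsilon}{\log(1/\epsilon)}\ge\frac1{\gamma_\alpha}.\tag{12}$$
*In particular, no law of order $\alpha$ achieves a rate greater than $\gamma_\alpha$.*

*Proof.* The closed-loop divergence is $-\sigma+\operatorname{tr}\partial_x\varphi$. So Lemma 1 applies with a continuous $\varsigma$ such that $\varsigma(0)=\sigma$.

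Fix $\gamma>\gamma_\alpha$ and $\sigma'\in(\sigma,\gamma N_\alpha)$. Choose $\delta\le\delta_0$ such that $\varsigma<\sigma'$ for $\|y\|\le\delta$. For integers $T\ge T_0\ge0$, let $\mathcal E_{T_0,T}$ consist of the paths that stay in $U$ and satisfy
$$\|y\|\le\delta\ \text{ on }[T_0,\infty),\qquad\|x\|\le e^{-\gamma T}\ \text{ on }[T,T+1].$$
By Lemma 3, almost all these paths have $y(T)\in\mathcal B_{e^{-\gamma T}}$. They also satisfy $\int_0^T\varsigma(y)\,dt<c_{T_0}+\sigma'T$. Hence (1) gives
$$\mathbf P(\mathcal E_{T_0,T})\le c_{T_0}\,e^{(\sigma'-\gamma N_\alpha)T},$$
which is summable in $T$.

Apply the Borel–Cantelli lemma for each $T_0$. Almost every path that stays in $U$ and converges to the origin then satisfies
$$\max_{[T,T+1]}\|x\|>e^{-\gamma T}\quad\text{for all large integers }T.$$
For such a path, $\mathcal T_\epsilon\ge\lfloor\gamma^{-1}\log(1/\epsilon)\rfloor$ when $\epsilon$ is small. Letting $\gamma$ decrease to $\gamma_\alpha$ along a sequence and using Remark 1 proves the first assertion.

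If a law achieved a rate above $\gamma_\alpha$, all three alternatives would fail for every solution starting near the origin. ∎

### 4.3 Stability analysis of nearly optimal laws

To approach the bound, the damping $\sigma$ must be distributed among the coordinates in the proportions found in Lemma 3. Both constructions begin with a linear virtual control.

Take $\lambda=\gamma_\alpha$ in Assumption 2, and set $C=[C_1\ \ I]$, $z=x_1$ and $s=Cx$. The matrix $CAB$ is constant, and
$$\dot z=Zz+O(\|s\|+\|\varphi\|),\qquad CB=I,\qquad\operatorname{tr}CAB=\operatorname{tr}A+(n-d)\lambda.\tag{13}$$
For $0<\lambda'<\lambda$, define
$$|z|_t^2=\int_t^\infty e^{2\lambda'(t'-t)}\|\Phi_Z(t',t)z\|^2dt'.$$
This norm is equivalent to $\|z\|$ uniformly in $t$. Along solutions, almost everywhere,
$$\frac d{dt}|z|_t\le-\lambda'|z|_t+c(\|s\|+\|\varphi\|).\tag{14}$$
Blocks of dimension zero are omitted below.

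**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the actuator be first-order. For every $\alpha\in(0,1]$ and $0<\gamma<\gamma_\alpha$ there are constant matrices $\bar K\in\mathbb R^{m\times d}$ and $\bar C\in\mathbb R^{d\times n}$ such that the continuous law*
$$u=-\bar K\lceil\bar Cx\rfloor^\alpha\tag{15}$$
*achieves the rate $\gamma$.*

*Proof.* Fix $\lambda'\in(\gamma,\lambda)$.

*Step 1: normal form.* Choose actuator coordinates $a=(v,b)$, partition $R$ accordingly, and write $Gu=(u_1,u_2)$. The pair $(R_{12},R_{22})$ is observable by the eigenvector test. So there is a matrix $L$ such that $W=R_{22}-LR_{12}$ has $\alpha\lambda$ as its only eigenvalue. Put
$$p=CAx+v,\qquad w=b-Lp,\qquad u_2=Lu_1.$$
Differentiating gives
$$\begin{aligned}\dot s&=p+C\varphi,\\ \dot p&=-\Gamma p-R_{12}w+u_1+O(\|x\|+\|\varphi\|),\\ \dot w&=-Ww+O(\|p\|+\|x\|+\|\varphi\|),\end{aligned}\tag{16}$$
where $\Gamma=R_{11}+R_{12}L-CAB$. By (7) and (13),
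$$\operatorname{tr}\Gamma=\sigma-(n-d)\lambda-(m-d)\alpha\lambda=d\,\frac{3+\alpha}2\,\lambda.$$

A traceless quadratic form vanishes at some unit vector, and its restriction to the orthogonal complement is again traceless. By induction, there is an orthonormal basis of $\mathbb R^d$ in which
$$\Gamma_{ii}=\frac{3+\alpha}2\lambda\quad\text{for all }i.\tag{17}$$
We express $s$, $p$, $u_1$ and $R_{12}w$ in this basis.

*Step 2: the law and its scales.* For a small parameter $h\in(0,1)$, set
$$u_{1,i}=-\kappa_i^{1+\alpha}\lceil s_i\rfloor^\alpha,\qquad\kappa_i=h^{-2(d+1-i)}.$$
This law has the form (15). Let $|w|_*$ be a quadratic norm satisfying $\frac d{dt}|w|_*\le-\alpha\lambda'|w|_*$ along $\dot w=-Ww$. Define
$$E=\frac12\|p\|^2+\frac1{1+\alpha}\sum_i|\kappa_is_i|^{1+\alpha},\qquad V_z=\Big(\frac{|z|_t}h\Big)^{1+\alpha},\qquad V_w=(h|w|_*)^{(1+\alpha)/\alpha}.$$
Put $\Theta=E+V_z+V_w$ and $\varrho=\Theta^{1/(1+\alpha)}$.

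We work in the region $\varrho^\alpha\le h^{2d+2}$. There the following bounds hold, with constants independent of $h$:
$$\begin{gathered}|s_i|\le c\varrho/\kappa_i\le ch^2\varrho,\qquad\|x\|\le ch\varrho,\qquad\|p\|\le c\varrho^{(1+\alpha)/2}\le c\varrho^\alpha,\\ \|w\|\le c\varrho^\alpha/h,\qquad|u_{1,i}|\le c\kappa_i\varrho^\alpha\le ch^2,\qquad\|\varphi\|\le c\Theta\le ch^2\varrho.\end{gathered}\tag{18}$$
The bound on $\varphi$ follows from $\|\varphi\|\le c(\|x\|^2+\|p\|^2)$. Substituting (18) into (14) and (16) yields
$$\begin{aligned}\dot V_z&\le-(1+\alpha)\lambda'V_z+ch\Theta,\\ \dot V_w&\le-(1+\alpha)\lambda'V_w+ch\Theta,\\ \dot E&=-p^T\Gamma p-p^TR_{12}w+O(h\Theta).\end{aligned}\tag{19}$$

*Step 3: removing the couplings.* Let
$$\Delta=\lambda s^Tp+\sum_{i<j}(\Gamma_{ij}+\Gamma_{ji})s_ip_j+s^TR_{12}w.$$
By (18), $\Delta=O(h\Theta)$, and
$$\dot s=p+O(h^2\varrho),\qquad\dot p=u_1+O(\varrho^\alpha/h),\qquad\dot w=O(\varrho^\alpha/h).$$
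For $i<j$, the separation of the gains gives $|s_iu_{1,j}|\le c(\kappa_j/\kappa_i)\Theta\le ch^2\Theta$. Therefore
$$\dot\Delta=\lambda\|p\|^2-\lambda\sum_i|\kappa_is_i|^{1+\alpha}+\sum_{i<j}(\Gamma_{ij}+\Gamma_{ji})p_ip_j+p^TR_{12}w+O(h\Theta).$$
Add this to the last line of (19). The couplings cancel, and (17) leaves
$$\dot E+\dot\Delta=-\frac{1+\alpha}2\lambda\|p\|^2-\lambda\sum_i|\kappa_is_i|^{1+\alpha}+O(h\Theta)=-(1+\alpha)\lambda E+O(h\Theta).$$

Hence $V=\Theta+\Delta=(1+O(h))\Theta$ satisfies, for small $h$,
$$\dot V\le-\big((1+\alpha)\lambda'-ch\big)\Theta\le-(1+\alpha)\gamma V.$$
Every solution starting close enough to the origin thus stays in the region considered and satisfies $\varrho(t)\le c\varrho(0)e^{-\gamma t}$. The linear change of variables $y\mapsto(z,s,p,w)$ and its inverse are uniformly bounded, so the origin is asymptotically stable. By (18), $x(t)=O(e^{-\gamma t})$. ∎

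When $r\ge2$, the variable $s$ has relative degree at least three, and a relay destabilizes the loop [3]. With time-varying gains the bound can still be approached.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let the actuator be all-pole, and let $d\ge3$. For every $\alpha\in[0,1]$ and $0<\gamma<\gamma_\alpha$, some time-varying law of order $\alpha$ achieves the rate $\gamma$.*

*Proof.* After a linear change of input, the actuator takes the form
$$v^{(r)}=-\sum_{j<r}R_jv^{(j)}+u,\qquad\operatorname{tr}R_{r-1}=\operatorname{tr}R.$$
Let $p_0=s$. For $j<r$, let $p_{j+1}$ be the derivative of $p_j$ along (6) with $\varphi$ deleted. The map $y\mapsto(z,p_0,\dots,p_r)$ is block triangular with identity diagonal blocks and bounded coefficients. In these coordinates,
$$\dot p_j=p_{j+1}+O(\|\varphi\|)\quad(j<r),\qquad\dot p_r=-\Gamma p_r+u+O\Big(\|z\|+\sum_{j<r}\|p_j\|+\|\varphi\|\Big),$$
where $\Gamma=R_{r-1}-CAB$. By (7) and (13), $\operatorname{tr}\Gamma=d\lambda\big(1+r(1+\alpha)/2\big)$.

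For $\omega_0\ge1$, set
$$\chi=\frac{(1-\alpha)\gamma}{r+1},\qquad\omega=\omega_0e^{\chi t},\qquad\vartheta=\int_0^t\omega,\qquad u=\omega^{r+1}K(\vartheta)s.\tag{20}$$
Let $\mathcal A$ be the companion matrix of $s^{(r+1)}=Ks$. Then $Y=(p_j/\omega^j)_{j=0}^r$ satisfies
$$\dot Y=\omega\mathcal A(\vartheta)Y-\Xi Y+O(\mathcal R),\qquad\mathcal R=\frac{\|Y\|+\|z\|}\omega+\|\varphi\|,$$
where $\Xi=\operatorname{diag}(0,\chi I,\dots,r\chi I)+\operatorname{diag}(0,\dots,0,\Gamma)$. The normalized trace of $\Xi$ is
$$\bar\lambda=\frac{\operatorname{tr}\Xi}{(r+1)d}=\zeta\gamma+(1-\zeta)\lambda,\qquad\zeta=\frac{r(1-\alpha)}{2(r+1)}.$$
Thus $\gamma<\bar\lambda\le\lambda$.

Fix $\lambda'\in(\gamma,\bar\lambda)$. By Lemma 2 with $q=r+1$, choose $K$ so that the mean $\bar\Xi$ of $\Phi^{-1}\Xi\Phi$ is within $\bar\lambda-\lambda'$ of $\bar\lambda I$. This choice does not depend on $\omega_0$.

The matrix $\Sigma(\vartheta)=\int_0^\vartheta(\Phi^{-1}\Xi\Phi-\bar\Xi)$ is periodic, and hence bounded. For large $\omega_0$, the variable
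$$\hat Y=\big(I+\Sigma(\vartheta)/\omega\big)\Phi(\vartheta)^{-1}Y$$
has norm uniformly comparable to $\|Y\|$. Differentiation gives $\dot{\hat Y}=-\bar\Xi\hat Y+O(\mathcal R)$.

Put $\varrho=\|\hat Y\|+\omega_0^{-1/2}|z|_t$, and note that $\|x\|+\|v\|\le c\omega(\|Y\|+\|z\|)$. Together with (14), this gives
$$\dot\varrho\le-\big(\lambda'-c\omega_0^{-1/2}\big)\varrho+c'\omega^2\varrho^2\qquad\text{while }\omega\varrho\le1,$$
where only $c'$ may depend on $\omega_0$.

Fix $\omega_0$ so large that $\lambda'-c\omega_0^{-1/2}>\gamma$. Since $2\chi\le\gamma$, the bound $\varrho\le\delta e^{-\gamma t}$ implies $\omega^2\varrho\le\omega_0^2\delta$. For small $\delta$, this in turn implies $\dot\varrho\le-\gamma\varrho$. By continuity,
$$\varrho(0)<\delta\quad\Longrightarrow\quad\varrho(t)\le\varrho(0)e^{-\gamma t}\ \text{ for all }t\ge0.$$
Hence $x(t)=O(e^{-\gamma t})$. Also $\|p_j\|\le c\omega^j\varrho$ and $r\chi<\gamma$, so the origin is asymptotically stable.

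Finally, replace $s$ in (20) by its projection onto the ball of radius $e^{-\gamma t}$. This leaves the solutions starting near the origin unchanged. The modified law satisfies
$$\|u\|\le c'e^{(1-\alpha)\gamma t}\min\{\|s\|,e^{-\gamma t}\}\le c'\|s\|^\alpha,$$
so it has order $\alpha$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that the actuator is first-order, or that it is all-pole and $d\ge3$. For every $\alpha\in[0,1]$, the supremum of the rates achieved by laws of order $\alpha$ equals $\gamma_\alpha$. In the first-order case, continuous time-invariant laws give the same supremum.*

*Proof.* Combine Theorems 2–4. For $\alpha=0$ in the first-order case, note that a law of order $\alpha'>0$ also has order zero, and that $\gamma_{\alpha'}\to\gamma_0$ as $\alpha'\to0$. ∎

## 5. Case studies and discussions

For the FWMR, $n=6$ and $d=3$. On bounded sets of errors, the backstepping torque of [2] is at most $c(1+\|x_1\|^{\alpha-1})$. This function is locally square integrable. By Theorem 1, that law does not give finite-time stability behind the motors (4), however small the time constants are. Corollary 1 gives the rates that remain possible.

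### 5.1 Case 1: Identical motors

Let $\mu_i=\mu$ for all $i$. The torque component in $\ker JM^{-1}$ obeys a stable equation and does not affect the motion. The remaining components obey $\dot v=-v/\mu+u$. So $m=3$, $r=1$, and
$$\gamma_\alpha=\frac{2\,(3/\mu+\beta)}{15+3\alpha}.$$
The optimal rate increases as $\alpha$ decreases, in line with the trend reported in [2]. However, $\gamma_0/\gamma_1=6/5$. For the range $0.6\le\alpha\le0.8$ recommended there, the optimal rate of order $\alpha$ exceeds the optimal linear rate by about 3% to 7%.

### 5.2 Case 2: Unequal motors

Now take $R=\operatorname{diag}(1/\mu_i)$ and $H=JM^{-1}$. The kernel of $H$ is spanned by $(1,1,-1,-1)^T$. This vector is an eigenvector of $R$ only if all the $\mu_i$ coincide. In every other case $(H,R)$ is observable with $m=4$, and
$$\gamma_\alpha=\frac{2\,\big(\sum_{i=1}^41/\mu_i+\beta\big)}{15+5\alpha}.$$
For $\beta=0$ and nearly equal time constants, $\gamma_0$ is close to $8/(15\mu)$, compared with $6/(15\mu)$ in Case 1. The mismatch lets the controller transfer damping from the redundant torque mode to the tracking error. The gains and the region of attraction in Theorem 3 are not claimed to be uniform as the mismatch vanishes.

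### 5.3 Case 3: Second-order drives

Suppose that each wheel command passes through two lags in series, with time constants $\mu$ and $\mu'$ common to all wheels. Removing the redundant modes as in Case 1 gives $r=2$ and $m=6$. Over time-varying laws, the optimal rate is
$$\gamma_\alpha=\frac{3/\mu+3/\mu'+\beta}{9+3\alpha}.$$

**Remark 2.** These rates are local and asymptotic, and they concern the pose and velocity errors together. They do not conflict with the settling times to a fixed tolerance measured in [2].

The hypotheses of Theorem 1 also show how finite-time convergence can be recovered. One can measure the actuator state, or use a controller that is not Lipschitz in its own state, such as an exact differentiator [15]. One can also store past measurements, as in [16]. Sampled and delayed feedback lie outside the class studied here.

## 6. Conclusions

Behind an unmeasured actuator, continuous-time memoryless feedback cannot give finite-time stability under the mild regularity conditions of Theorem 1. For smooth plants and linear actuators, a fractional exponent instead lowers the effective dimension from $n+m$ to $N_\alpha$, and the decay rate is at most $\sigma/N_\alpha$. Under the controllability condition of Assumption 2, this bound is sharp for first-order actuators and for all-pole actuators with at least three channels. This covers the three FWMR models of Section 5.

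We have not determined the optimal rate for general actuators with zeros, for higher-order actuators with one or two channels, or for time-invariant laws when $r\ge2$.

## References

[1] S. P. Bhat, D. S. Bernstein. Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.* 38 (2000), 751–766.

[2] Anil B, M. Pandey, S. Gajbhiye. Finite-time trajectory tracking of a four wheeled Mecanum robot. arXiv:2410.06762 (2024).

[3] D. V. Anosov. On stability of equilibrium points of relay systems. *Avtomatika i Telemekhanika* 20 (1959), 135–149.

[4] L. Fridman, A. Levant. Higher order sliding modes. In *Sliding Mode Control in Engineering*, Marcel Dekker, 2002, Chapter 3.

[5] I. Boiko, L. Fridman. Analysis of chattering in continuous sliding-mode controllers. *IEEE Trans. Automat. Control* 50 (2005), 1442–1446.

[6] A. Levant, L. Fridman. Accuracy of homogeneous sliding modes in the presence of fast actuators. *IEEE Trans. Automat. Control* 55 (2010), 810–814.

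[7] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen. Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484 (2026).

[8] S. M. Meerkov. Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control* 25 (1980), 755–762.

[9] R. W. Brockett. A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999, 75–78.

[10] G. A. Leonov. Brockett's problem in the theory of stability of linear differential equations. *St. Petersburg Math. J.* 13 (2002), 613–628.

[11] R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98 (1989), 511–547.

[12] L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. *Invent. Math.* 158 (2004), 227–260.

[13] H. Crauel, T. Damm, A. Ilchmann. Stabilization of linear systems by rotation. *J. Differential Equations* 234 (2007), 412–438.

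[14] Y. Song, Y. Wang, J. Holloway, M. Krstić. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica* 83 (2017), 243–251.

[15] A. Levant. Higher-order sliding modes, differentiation and output-feedback control. *Internat. J. Control* 76 (2003), 924–941.

[16] K.-K. Zhang, E. Fridman. Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems. arXiv:2610.38417 (2026).
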